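# Linear Convergence with Accuracy Independent Access of Random Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

Let a strongly convex objective on $\mathbb R^d$ be the expectation of smooth, possibly nonconvex, random functions. Zhang, Mahdavi and Jin showed that $O(\log 1/\epsilon)$ full gradients and $O(\kappa^2\log 1/\epsilon)$ random functions suffice to find an $\epsilon$-optimal solution, where $\kappa$ is the condition number. We remove the accuracy from the second bound. Our algorithm, Recycled Mixed Gradient Descent (RMGD), draws $O(\kappa^2\log(\kappa r))$ functions once and still needs only $O(\log 1/\epsilon)$ full gradients. Here $r\le d$ is an effective dimension of the objective. It equals $1$ for regularized linear prediction, where the bound depends on neither the accuracy nor the dimension. We prove that this sample size is optimal up to a factor $\log\kappa$. For convex random functions it becomes $O(\kappa\log(\kappa r))$, which is optimal up to a constant.

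## 1 Introduction

Many learning problems take the form
$$\min_{w\in\mathcal W}F(w),\qquad F(w)=\mathrm E_f[f(w)],$$
where $\mathcal W\subseteq\mathbb R^d$ is convex, each $f$ is $L$-smooth, and $F$ is $\lambda$-strongly convex. Let $\kappa=L/\lambda$. In the model of Zhang, Mahdavi and Jin [1], an algorithm pays for two resources.

1. Full gradients of $F$. Each costs a pass over the data or a round of communication.
2. Random functions $f$. Each is an example that must be fetched, after which it can be evaluated anywhere.

Their Epoch Mixed Gradient Descent (EMGD) makes the first cost independent of $\kappa$. We ask whether the second can at the same time be made independent of $\epsilon$.

This requires reusing functions, so the iterates come to depend on the sample. One remedy is uniform convergence, which in general costs a factor $d$ in the sample size. Another is to hide the dependence with noise [13]. Noise that hides an error of size $\sigma$ has norm about $\sigma\sqrt d$, so the dimension enters again.

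Our main observation is that a single full gradient step of the very long length $1/\lambda$ removes most of this noise. The step does not use the sample, so the dependence stays hidden. The remaining error is at most about $\sigma\kappa\sqrt r$, where $Lr$ bounds the trace of $\nabla^2F-\lambda I$. Combined with a safeguard that avoids a union bound over the run, this gives the upper bounds in Table 1.

Table 1: The number of random functions needed with $O(\log\frac1\epsilon)$ full gradients, at constant confidence.

| | Smooth $f$ | Smooth and convex $f$ |
|---|---|---|
| Fresh functions [1, 2, 4] | $O(\kappa^2\log\frac1\epsilon)$ | $O(\kappa\log\frac1\epsilon)$ |
| RMGD | $O(\kappa^2\log(\kappa r))$ | $O(\kappa\log(\kappa r))$ |
| Any sample size valid for all $\epsilon$ | $\Omega(\kappa^2\log(\kappa r)/\log\kappa)$ | $\Omega(\kappa\log(\kappa r))$ |

Since $r=d$ is always allowed, the improvement needs no assumption beyond those of [1]. We also give an accelerated version for smaller samples.

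## 2 Related Work

We begin with methods that draw a fresh function at every step. The mixed gradient was introduced in [1] and, independently, in SVRG [2]; a proximal version is in [3]. An epoch uses $O(\kappa)$ functions if they are convex and $O(\kappa^2)$ otherwise [1, 4]. Acceleration trades shorter epochs for more full gradients [5, 6, 7, 8]. In all these methods the number of draws grows with $\log\frac1\epsilon$. Distributed versions therefore sample additional data [9] or assume that the local and global objectives are similar [10].

Statistical preconditioning [11, 12] keeps one sample and requires its Hessian to be accurate everywhere. For quadratics, $O(\kappa^2\log d)$ functions are enough. For functions with Lipschitz Hessians on a bounded domain, the standard bound is $\tilde O(\kappa^2d)$. Hendrikx et al. [12] remove $d$ for linear prediction, at the price of a dependence on the diameter of the domain.

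The closest work is that of Jin, Karmarkar, Sidford and Wang [13]. For convex finite sums and any $\alpha\ge\lambda$, they use $\tilde O(\sqrt{\alpha/\lambda})$ full gradients and $\tilde O(L/\alpha)$ functions, where $\tilde O$ hides polylogarithmic factors in the problem parameters. The idea of solving accurately, adding noise, and reusing the sample is theirs. Related uses of noise appear in adaptive data analysis [14], and a Gaussian change of measure is a known route to trace-dependent concentration [15]. Our algorithm adds the long gradient step, which removes the ambient dimension, and the safeguard, which removes the accuracy.

Our lower bounds build on Nesterov's chain [16], random rotations [17], and the reduction of adaptive matrix-vector queries to Krylov methods [21]. Lower bounds for finite sums, such as [17, 19], charge for each evaluation of a component. Here a sampled function is revealed completely, as local functions are in [18]. Chains with randomly missing edges are also used in [20].

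## 3 Recycled Mixed Gradient Descent

### 3.1 Preliminaries

The domain $\mathcal W$ is closed and convex and contains $0$, and $\Pi$ denotes the projection onto it. As in [1], there are two oracles.

1. $\mathcal O_g$ returns $\nabla F(w)$ for a given $w\in\mathcal W$.
2. $\mathcal O_f$ returns an independent random function $f$ whose gradient is $L$-Lipschitz on $\mathcal W$, with $\mathrm Ef=F$ and $\mathrm E\nabla f=\nabla F$.

The objective is $\lambda$-strongly convex with minimizer $w^*$. We write $h(w)=F(w)-F(w^*)$ and assume that $L$, $\lambda$ and a bound $\Delta\ge h(0)$ are known. The *convex case* means that every $f$ is convex and $L$-smooth on $\mathbb R^d$. Set $\chi=\kappa$ in the convex case and $\chi=\kappa^2$ otherwise. The letter $g$ always denotes a standard Gaussian vector.

**Definition 1.** A number $r\ge1$ is an *effective dimension* of the problem if one of the following holds.

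(a) $r=d$.

(b) $F$ is $L$-smooth and $\lambda$-strongly convex on $\mathbb R^d$, the oracle $\mathcal O_g$ accepts every point of $\mathbb R^d$, and
$$\mathrm EF(w+\sigma g)-F(w)\le\frac{\sigma^2}{2}(\lambda d+Lr)\quad\text{for all }w\text{ and }\sigma.\tag{1}$$

For twice continuously differentiable $F$, condition (1) follows from $\operatorname{tr}(\nabla^2F-\lambda I)\le Lr$.

The main example is linear prediction, where $f(w)=\phi(\langle a,w\rangle)+\frac\lambda2\|w\|^2$ with random $(\phi,a)$ and a convex expected loss. Suppose $\phi'$ is $\beta$-Lipschitz and $\lambda+\beta\|a\|^2\le L$. Adding $\sigma g$ raises the expected loss by at most $L\sigma^2/2$ and the expected regularizer by $\lambda d\sigma^2/2$. Hence $r=1$ in every dimension.

### 3.2 The Algorithm

We use the projected gradient map $G$ and a *restoring map* $\mathcal P$:
$$G(w)=\Pi\Big(w-\frac{\nabla F(w)}L\Big),\qquad
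\mathcal P(y)=\begin{cases}\Pi(y)&\text{in case (a)},\\ \Pi\big(y-\nabla F(y)/\lambda\big)&\text{in case (b)}.\end{cases}$$

An *epoch of order $u\ge1$* is an epoch of EMGD without its ball constraint. Let $T=\lceil2^{16}u\chi\rceil$ and $\eta=40/(\lambda T)$. Given $w_0\in\mathcal W$ and functions $f_0,\dots,f_{T-1}$, it computes
$$w_{t+1}=\Pi\big(w_t-\eta[\nabla F(w_0)+\nabla f_t(w_t)-\nabla f_t(w_0)]\big)$$
and returns the average of $w_0,\dots,w_T$. It uses one full gradient.

The routine $\mathrm{Descend}_R(S,w)$ starts at $G(w)$ and runs $R$ epochs of order $1$ on disjoint parts of a sample $S$ of size $R\lceil2^{16}\chi\rceil$.

Given $0<\epsilon\le\Delta/2$, $0<\delta\le1/2$ and an effective dimension $r$, define
$$\ell=\Big\lceil\log_2\frac\Delta\epsilon\Big\rceil,\qquad J=\Big\lceil\log_2\frac{64\kappa^2r}{\delta^2}\Big\rceil,\qquad\Gamma=2^J,\qquad\sigma_k=\Gamma^{-k}\sqrt{2\Delta/\lambda}.$$

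---

**Algorithm 1** Recycling a solver $\mathcal A$

1. Draw the sample $S$ required by $\mathcal A$. Set $z_0=0$ and $K=\lceil\ell/J\rceil$.
2. For each phase $k=0,\dots,K-1$:
   - *Perturb:* $y=z_k+\sigma_kg$, with a fresh $g$.
   - *Restore:* $w=\mathcal P(y)$.
   - *Solve:* $x=\mathcal A(S,w,\Gamma\sigma_k)$.
   - *Test:* if $2\kappa\|x-G(x)\|\le\sigma_{k+1}$, set $z_{k+1}=x$.
   - *Safeguard:* otherwise, obtain $z_{k+1}$ by applying $G$ to $z_k$ a total of $\lceil2\kappa J\rceil$ times.
3. Return $G(z_K)$.

---

The third argument of $\mathcal A$ is an estimate of $\|w-w^*\|$, which only the accelerated solver will use.

RMGD is defined as follows. If $\ell>4J$, it runs Algorithm 1 with $\mathcal A=\mathrm{Descend}_{4J}$. If $\ell\le4J$, recycling is unnecessary, and it runs $\ell$ epochs of order $1+\ell^{-1}\log_2\frac1\delta$ from $0$ with fresh functions.

### 3.3 The Convergence Rate

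Our main result is the following.

**Theorem 1.** *RMGD makes*
$$O\Big(\chi\Big[\min\{\ell,\log(\kappa r)\}+\log\frac1\delta\Big]\Big)$$
*calls to $\mathcal O_f$ and evaluates $O(\chi(\ell+\log\frac1\delta))$ stochastic gradients. With probability at least $1-\delta$, it makes at most $8\ell$ calls to $\mathcal O_g$ and returns $\hat w\in\mathcal W$ with $h(\hat w)\le\epsilon$.*

A smaller sample can be compensated by more full gradients. The sample size is again independent of $\epsilon$, and $d$ enters only through $r$.

**Theorem 2.** *Let $1\le q\le\sqrt\kappa$. With the solver of Section 4.3, Algorithm 1 makes $O(J\kappa^2/q^4)$ calls to $\mathcal O_f$, or $O(J\kappa/q^2)$ in the convex case. It always returns an $\epsilon$-optimal solution. With probability at least $1-\delta$, it makes $O(qJ(\ell+J))$ calls to $\mathcal O_g$.*

For the lower bounds, we allow any randomized algorithm, with unlimited computation on the functions it has drawn. We say that it *gains $\ell$ bits* on a class of problems if, on each of them, it achieves $h(\hat w)\le2^{-\ell}h(0)$ with probability at least $7/8$.

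**Theorem 3.** *Consider the unconstrained quadratic problems with parameters $L,\lambda$ and effective dimension $r$.*

*(i) Let $\ell,m$ be integers with $9\le\ell\le m\le\sqrt\kappa\,\ell/800$, and let $r\ge\kappa^{65m}$. Gaining $\ell$ bits with $m$ full gradients requires $\Omega(\kappa^2\ell^4/m^3)$ functions.*

*(ii) Fix an integer $a\ge8$, let $\kappa$ be large enough in terms of $a$, and let $r\ge1$. Suppose that, for every $\ell$, some algorithm gains $\ell$ bits with $a\ell$ full gradients and $N$ functions. Then $N=\Omega(\kappa^2\log(\kappa r)/\log\kappa)$. If this is required only in the convex case, then $N=\Omega(\kappa\log(\kappa r))$. The constants depend only on $a$.*

### 3.4 Comparisons

Table 2: Sample sizes at failure probability $\delta$. The first two rows and the last two use $O(\ell)$ full gradients; the others do so up to logarithmic factors.

| Method | Additional assumptions | Calls to $\mathcal O_f$ |
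|---|---|---|
| EMGD [1] | none | $O(\kappa^2\ell\log\frac\ell\delta)$ |
| SVRG [2, 3] | convex case, constant $\delta$ | $O(\kappa\ell)$ |
| Sample reuse [13] | convex finite sum | $\tilde O(\kappa)$ |
| Preconditioning [12] | least squares | $O(\kappa\log\frac d\delta)$ |
| Preconditioning [12] | convex linear prediction, Lipschitz $\phi''$, $\lVert a\rVert\lVert w\rVert\le b$ | $O(\kappa^2(b^2+\log\frac1\delta))$ |
| RMGD | none | $O(\kappa^2\log\frac{\kappa r}\delta)$ |
| RMGD | convex linear prediction | $O(\kappa\log\frac\kappa\delta)$ |

1. Up to constants, Theorem 1 is never worse than the theorem of [1] in full gradients, random functions, or stochastic gradient evaluations.
2. Some dependence on $r$ is necessary. With $m=\Theta(\ell)$, Theorem 3(i) shows that $\kappa^2\ell$ functions are needed when $r$ is unrestricted.
3. For fixed $\ell$, the sample size in Theorem 2 decays as $m^{-4}$ in the number $m$ of full gradients, up to powers of $J$. For unrestricted $r$, no decay faster than $m^{-3}$ is possible.
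4. Unlike EMGD, RMGD has to store its sample.

## 4 The Analysis

We repeatedly use $h(w)\ge\frac\lambda2\|w-w^*\|^2$ and the following standard facts.

**Lemma 1.** *For $x\in\mathcal W$,*
$$h(G(x))\le\tfrac L2\|x-w^*\|^2,\qquad\|G(x)-w^*\|\le\big(1-\tfrac1{2\kappa}\big)\|x-w^*\|,$$
$$\tfrac1{2\kappa}\|x-w^*\|\le\|x-G(x)\|\le2\|x-w^*\|.$$

*Proof.* The $L$-strongly convex function $y\mapsto F(x)+\langle\nabla F(x),y-x\rangle+\frac L2\|y-x\|^2$ majorizes $F$ and is minimized over $\mathcal W$ at $G(x)$. Its value at $w^*$ is at most $F(w^*)+\frac{L-\lambda}2\|x-w^*\|^2$. Thus
$$h(G(x))+\tfrac L2\|G(x)-w^*\|^2\le\tfrac{L-\lambda}2\|x-w^*\|^2.$$
This gives the first two claims, and the triangle inequality gives the third. ∎

### 4.1 The Main Idea

The test and the safeguard ensure that $\|z_k-w^*\|\le\sigma_k$ always holds. The law of $z_k+\sigma_kg$ is then comparable to that of $w^*+\sigma_kg$, however $z_k$ depends on the sample. The latter point is independent of the sample, and $\mathcal P$ brings it within about $\kappa\sqrt r\,\sigma_k$ of $w^*$. From there the sample behaves like a fresh one, and $O(J)$ epochs gain more than the perturbation lost.

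A long run may contain many failed phases. Each is detected and repaired at a bounded cost, so we only need to control the expected fraction of failures.

### 4.2 The Details

We first analyze an epoch. The one-step inequality is the usual one for proximal SVRG [3]. The higher moments give the additive dependence on $\log\frac1\delta$.

**Lemma 2.** *For fixed $w_0\in\mathcal W$ and independent functions, the output $\hat w$ of an epoch of order $u$ satisfies $\mathrm E\,h(\hat w)^u\le(h(w_0)/4)^u$.*

*Proof.* Write $e_t=w_t-w^*$ and $h_t=h(w_t)$. If $h_0=0$, all iterates equal $w^*$, so assume $h_0>0$. The parameters satisfy $u\eta L\le u\eta\lambda\chi\le10^{-3}$.

For $w\in\mathcal W$ we have $\mathrm E\|\nabla f(w)-\nabla f(w^*)\|^2\le2\lambda\chi h(w)$. In general this follows from smoothness and strong convexity. In the convex case it follows by taking expectations in
$$\|\nabla f(w)-\nabla f(w^*)\|^2\le2L\big[f(w)-f(w^*)-\langle\nabla f(w^*),w-w^*\rangle\big],\tag{2}$$
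which holds for every convex $L$-smooth function on $\mathbb R^d$ [16, Theorem 2.1.5], and using $\langle\nabla F(w^*),w-w^*\rangle\ge0$.

Let $\xi_t$ be the mixed gradient minus $\nabla F(w_t)$, and let $\mathrm E_t$ condition on $f_0,\dots,f_{t-1}$. Then
$$\mathrm E_t\xi_t=0,\qquad\mathrm E_t\|\xi_t\|^2\le4\lambda\chi(h_t+h_0),\qquad\|\xi_t\|\le2L\|w_t-w_0\|.\tag{3}$$

The optimality condition of the projection gives
$$2\eta\langle\nabla F(w_t)+\xi_t,e_{t+1}\rangle\le\|e_t\|^2-\|e_{t+1}\|^2-\|w_{t+1}-w_t\|^2.$$
Smoothness and convexity give $h_{t+1}\le\langle\nabla F(w_t),e_{t+1}\rangle+\frac L2\|w_{t+1}-w_t\|^2$. Combining these with $-2\eta\langle\xi_t,w_{t+1}-w_t\rangle\le2\eta^2\|\xi_t\|^2+\frac12\|w_{t+1}-w_t\|^2$, we obtain
$$\|e_{t+1}\|^2+2\eta h_{t+1}\le\|e_t\|^2+Y_t,\qquad Y_t=-2\eta\langle\xi_t,e_t\rangle+2\eta^2\|\xi_t\|^2.$$

Consequently the potential
$$\Phi_t=\frac{2h_0}\lambda+\|e_t\|^2+\eta h_t+\eta\sum_{s=0}^th_s$$
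satisfies $\Phi_{t+1}\le\Phi_t+Y_t-\eta h_t$. Since $\|e_0\|^2\le2h_0/\lambda$, (3) gives $\|\xi_t\|\le3L\sqrt{\Phi_t}$. Hence
$$|Y_t|\le3\eta\|\xi_t\|\sqrt{\Phi_t}\le9\eta L\Phi_t\le\Phi_t/u.$$
Using $1+x\le e^x$, and $e^x\le1+x+x^2$ for $|x|\le1$, we get
$$
\begin{aligned}
\mathrm E_t\Big(\frac{\Phi_{t+1}}{\Phi_t}\Big)^u
&\le e^{-u\eta h_t/\Phi_t}\Big(1+\frac{11u^2\eta^2\,\mathrm E_t\|\xi_t\|^2}{\Phi_t}\Big)\\
&\overset{(3)}\le\exp\Big(\frac{-u\eta h_t+44u^2\eta^2\lambda\chi(h_t+h_0)}{\Phi_t}\Big)\le\exp(22u^2\eta^2\lambda^2\chi).
\end{aligned}
$$
The last step uses $44u\eta\lambda\chi\le1$ and $h_0/\Phi_t\le\lambda/2$.

The product of these bounds over $T$ steps is $\exp(35200u^2\chi/T)\le2^u$. Finally, $\Phi_0\le5h_0/\lambda$, and by convexity $h(\hat w)\le\Phi_T/(\eta T)=\lambda\Phi_T/40$. ∎

Lemmas 1 and 2 imply that, for every fixed $w\in\mathcal W$,
$$\mathrm E\|\mathrm{Descend}_R(S,w)-w^*\|^2\le\kappa4^{-R}\|w-w^*\|^2.\tag{4}$$

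The next lemma is where the ambient dimension disappears.

**Lemma 3.** *For every $\sigma>0$, $\ \mathrm E\|\mathcal P(w^*+\sigma g)-w^*\|^2\le\kappa^2r\sigma^2$.*

*Proof.* In case (a), the left side is at most $d\sigma^2$.

In case (b), the function $\psi=F-\frac\lambda2\|\cdot\|^2$ is convex and $L$-smooth, and $\mathcal P(y)=\Pi(-\nabla\psi(y)/\lambda)$. The optimality of $w^*$ gives $\mathcal P(w^*)=w^*$. Applying (2) to $\psi$,
$$\mathrm E\|\mathcal P(w^*+\sigma g)-w^*\|^2\le\frac{2L}{\lambda^2}\,\mathrm E\big[\psi(w^*+\sigma g)-\psi(w^*)\big]\overset{(1)}\le\frac{2L}{\lambda^2}\cdot\frac{\sigma^2Lr}2.\qquad∎$$

Call a solver $\mathcal A$ *admissible with cost $m_0$* if it always returns a point of $\mathcal W$ after at most $m_0$ full gradients, and if for every fixed $w\in\mathcal W$ and $B>0$ with $\|w-w^*\|\le B$,
$$\Pr\big[\|\mathcal A(S,w,B)-w^*\|>\Gamma^{-3}B\big]\le\Gamma^{-1}.\tag{5}$$
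The probability is over $S$ and the solver's internal randomness, which is fresh in each call.

**Lemma 4.** *With an admissible solver, Algorithm 1 always returns an $\epsilon$-optimal solution. With probability at least $1-\delta$, it uses at most $K(m_0+J+2)+1$ full gradients.*

*Proof.* We first show by induction that $\|z_k-w^*\|\le\sigma_k$. This holds for $k=0$. If the test passes, it holds for $k+1$ by Lemma 1. If the test fails, the safeguard multiplies the distance by at most $e^{-J}\le1/\Gamma$. Therefore
$$h(G(z_K))\le\kappa\Delta\Gamma^{-2K}\le\Delta\Gamma^{-K}\le\epsilon.$$

Fix a phase $k$. Let $p(S,y)$ be the probability, over the solver's internal randomness, that the test fails when the sample is $S$ and the perturbed point is $y$. Since $\sigma_k$ is deterministic, the past affects the test only through $S$ and $y$.

Consider first $y=w^*+\sigma_kg$, which is independent of $S$. By Lemma 3 and Markov's inequality, $\|\mathcal P(y)-w^*\|>\Gamma\sigma_k$ has probability at most $\kappa^2r/\Gamma^2\le1/\Gamma$. Outside this event, (5) shows that, except with probability $1/\Gamma$,
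$$\|x-w^*\|\le\Gamma^{-2}\sigma_k\le\frac{\sigma_{k+1}}{4\kappa}.$$
The test then passes by Lemma 1. Hence
$$\mathrm E_S\mathrm E_g\,p(S,w^*+\sigma_kg)\le2/\Gamma.\tag{6}$$

Now let $\|z-w^*\|\le\sigma_k$. The density of $\mathcal N(z,\sigma_k^2I)$ with respect to $\mathcal N(w^*,\sigma_k^2I)$ has second moment $\exp(\|z-w^*\|^2/\sigma_k^2)\le e$. By the Cauchy–Schwarz inequality and $p^2\le p$, for every $S$,
$$\mathrm E_g\,p(S,z+\sigma_kg)\le\sqrt{e\,\mathrm E_g\,p(S,w^*+\sigma_kg)}.$$
The right side does not involve $z$, so we may take $z=z_k$ after conditioning on $S$ and the earlier phases. By Jensen's inequality and (6), phase $k$ fails with probability at most $\sqrt{2e/\Gamma}$.

A safeguard costs at most $3\kappa J$ gradients. The expected cost of all safeguards is thus at most $3\kappa JK\sqrt{2e/\Gamma}\le\delta JK$. By Markov's inequality, this cost exceeds $JK$ with probability at most $\delta$. The other steps use at most $K(m_0+2)+1$ gradients. ∎

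**Proof of Theorem 1.** Suppose $\ell\le4J$, and let $u=1+\ell^{-1}\log_2\frac1\delta$. Lemma 2 gives $\mathrm Eh(\hat w)^u\le(4^{-\ell}\Delta)^u$, so
$$\Pr[h(\hat w)>2^{-\ell}\Delta]\le2^{-\ell u}\le\delta.$$
The algorithm uses $\ell$ full gradients and $O(\chi(\ell+\log\frac1\delta))$ functions, each evaluated twice. Since $\ell\le4J=O(\log(\kappa r)+\log\frac1\delta)$, this is within the stated bound.

Suppose $\ell>4J$. By (4), the probability in (5) for $\mathrm{Descend}_{4J}$ is at most $\kappa\Gamma^{-8}\Gamma^6\le1/\Gamma$. So this solver is admissible with $m_0=4J+1$. Lemma 4 bounds the number of full gradients by
$$K(5J+3)+1\le6JK\le6(\ell+J)\le8\ell.$$
The sample has size $O(\chi J)$, which is within the stated bound because $\log(\kappa r)\le J<\ell$. Each function is evaluated twice per phase, for a total of $O(\chi JK)=O(\chi\ell)$ evaluations. ∎

### 4.3 The Accelerated Solver

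We use the accelerated proximal point method [7, 8] and a coupling in the style of [13], inserting the restoring map after each perturbation.

Let $\alpha=q^2\lambda$ and $\gamma=\lambda/(\lambda+\alpha)$. For $v\in\mathbb R^d$, let $F_v=F+\frac\alpha2\|\cdot-v\|^2$, and let $w^*_v$ be its minimizer over $\mathcal W$. Both oracles for $F_v$ are obtained by adding the quadratic. This problem has parameters $L+\alpha$ and $\lambda+\alpha$, condition number at most $\min\{\kappa,2\kappa/q^2\}$, and effective dimension $r$. Hence (4) and Lemma 3 apply to it. Denote its routines by $\mathrm{Descend}^v$ and $\mathcal P^v$.

The Moreau envelope $M(v)=F_v(w_v^*)$ is $\alpha$-smooth and $\gamma\alpha$-strongly convex, has minimizer $w^*$, and satisfies $w_v^*=v-\nabla M(v)/\alpha$. The map $v\mapsto w_v^*$ is nonexpansive and fixes $w^*$. We need the following consequence of [22, Proposition 4].

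**Lemma 5.** *Let $M$ be $\alpha$-smooth and $\gamma\alpha$-strongly convex on $\mathbb R^d$, with minimizer $w^*$. Let $v_0=x_0$, and suppose that for all $j<i$,*
$$\|x_{j+1}-v_j+\nabla M(v_j)/\alpha\|\le\zeta,\qquad v_{j+1}=x_{j+1}+\frac{1-\sqrt\gamma}{1+\sqrt\gamma}(x_{j+1}-x_j).$$
*Then $\|x_i-w^*\|\le\sqrt{2/\gamma}\,e^{-i\sqrt\gamma/2}\|x_0-w^*\|+2i\zeta/\gamma$.*

On input $(S,w,B)$, the solver sets $x_0=v_0=w$, $\rho=\Gamma^{-7}B$ and $I=\lceil8J/\sqrt\gamma\rceil$. For $i=0,\dots,I-1$, it computes
$$p_i=\mathrm{Descend}^{v_i}_{12J}(S,\Pi(v_i)),\qquad x_{i+1}=\mathcal P^{v_i}(p_i+\rho g_i),$$
and updates $v_{i+1}$ as in Lemma 5. It returns $x_I$.

**Proof of Theorem 2.** The sample has the stated size, and the solver has cost $m_0=O(qJ^2)$. By Lemma 4, it remains to verify (5). Since $\Gamma\ge256\kappa^2$ and $J\le\sqrt\Gamma/2$, we have $2/\gamma\le\Gamma/2$ and $I\le9J\sqrt{2\kappa}\le\Gamma/2$.

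Define an *ideal run* by replacing $p_i$ with $w^*_{v_i}$. This run is independent of $S$. Let $\zeta=\Gamma^{-5}B$, and let $E_i$ be the event that it satisfies $\|x_{j+1}-w^*_{v_j}\|\le\zeta$ for all $j<i$. By Lemma 3,
$$\Pr[E_I^c]\le I\kappa^2r\rho^2/\zeta^2\le I\Gamma^{-3}.$$
On $E_I$, Lemma 5 gives $\|x_I-w^*\|\le\Gamma^{-3}B$. On $E_i$, it gives $\|x_j-w^*\|\le\Gamma B$ for all $j\le i$. In that case $\|v_i-w^*\|\le3\Gamma B$, and so $\|\Pi(v_i)-w^*_{v_i}\|\le6\Gamma B$.

Now couple the real and ideal runs. While they agree, draw the two perturbed points from a maximal coupling of $\mathcal N(p_i,\rho^2I_d)$ and $\mathcal N(w^*_{v_i},\rho^2I_d)$, conditionally on $S$ and the past. The two points differ with probability at most $\|p_i-w^*_{v_i}\|/\rho$. The ideal run keeps its transition law, so it remains independent of $S$.

With $v_i$ taken from the ideal run, the probability that $E_i$ holds and the runs first differ at step $i$ is therefore at most
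$$\frac1\rho\,\mathrm E\Big[\mathbf 1_{E_i}\big\|\mathrm{Descend}^{v_i}_{12J}(S,\Pi(v_i))-w^*_{v_i}\big\|\Big]\overset{(4)}\le\frac{\sqrt\kappa\,\Gamma^{-12}\cdot6\Gamma B}{\rho}\le\Gamma^{-3}.$$
The total failure probability is at most $2I\Gamma^{-3}\le1/\Gamma$. ∎

### 4.4 The Lower Bounds

Throughout, $9\le\ell\le m\le\sqrt\kappa\,\ell/800$ and $\tau=\lambda(100m/\ell)^2$, so that $\lambda\le\tau\le L/64$.

**A layered chain.** Take a graph on $V=V_0\cup\dots\cup V_{8m}$ whose edges join consecutive layers. Suppose each vertex of $V_k$ has $a_k\ge1$ neighbors in $V_{k+1}$, and each vertex of $V_{k+1}$ has $c_k$ neighbors in $V_k$. Define symmetric matrices $Q$ and $A$ by
$$x^\top Qx=\sum_k\ \sum_{\substack{u\in V_k,\ v\in V_{k+1}\\ u\sim v}}\Big(\frac{x_u}{\sqrt{a_k}}-\frac{x_v}{\sqrt{c_k}}\Big)^2,\qquad A=\lambda I+\tau Q.$$
The diagonal entries of $Q$ are at most $2$, and $0\preceq Q\preceq4I$. Let $\iota_k$ be the indicator of $V_k$ scaled to unit norm. Since $a_k|V_k|=c_k|V_{k+1}|$, the matrix $Q$ acts on the vectors $\iota_k$ as the Laplacian of a path.

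Let $\theta>0$ solve $2(\cosh\theta-1)=\lambda/\tau$, so that $\theta\le\ell/(100m)$. Put
$$t_k=\cosh\big((8m-k+\tfrac12)\theta\big),\qquad x^*=\sum_kt_k\iota_k,\qquad b=Ax^*.$$
The identity $t_{k-1}+t_{k+1}=2t_k\cosh\theta$, together with $t_{8m+1}=t_{8m}$, shows that $b$ is a multiple of $\iota_0$. Summing the path equations gives $b=\lambda(\sum_kt_k)\iota_0$. As $1\le t_k^2\le e^{17m\theta}\le2^{\ell/4}$,
$$\tfrac12b^\top x^*\le\tfrac\lambda2(8m+1)2^{\ell/4}.\tag{7}$$

Let $H$ be a random symmetric matrix with $\mathrm EH=A$ and $\|H\|\le L$. Set $D=4|V|(m+1)$, fix a unit vector $\mathbf e\in\mathbb R^D$, and draw independent Haar orthogonal $D\times D$ matrices $U_v$, $v\in V$. These matrices determine the problem. For $w=(w_v)_{v\in V}$ with $w_v\in\mathbb R^D$, define
$$f(w)=\frac12\sum_{u,v}H_{uv}\langle U_uw_u,U_vw_v\rangle-\sum_vb_v\langle\mathbf e,U_vw_v\rangle.\tag{8}$$
The minimizer of $F$ satisfies $U_vw^*_v=x^*_v\mathbf e$, and $h(0)$ is the left side of (7). The dimension is $d=4|V|^2(m+1)$, and every $r\ge\max\{1,2\tau d/L\}$ satisfies (1).

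Call a sample $H_1,\dots,H_N$ *blind* if there is a *height* $\varphi:V\to\mathbb Z$ such that:

1. $\varphi\le0$ on $V_0$, and $\varphi$ changes by at most $1$ along each edge;
2. $\varphi(u)=\varphi(v)$ whenever $(H_i)_{uv}\ne0$ for some $i$;
3. in each layer $V_k$ with $k\ge4m$, at least a fraction $2^{-\ell/2}$ of the vertices have height greater than $m$.

Since $\mathcal O_f$ takes no input, we may assume that all functions are drawn at the start.

**Lemma 6.** *Conditionally on a blind sample, every algorithm that uses $m$ full gradients has $h(\hat w)>2^{-\ell}h(0)$ with probability at least $1/2$. This holds even if it is told the linear term of (8).*

*Proof.* Fix the sample, its height $\varphi$, and the algorithm's coins. Write $U_v=O_{\varphi(v)}U_v'$, where the $U'_v$ and the $O_j$ with $j\ge1$ are independent Haar matrices, and $O_j=I$ for $j\le0$. This preserves the law of $(U_v)$. By properties 1 and 2, the sampled functions and the linear term do not depend on the $O_j$. Reveal the $U_v'$, and change coordinates so that each is the identity. With $y_v=O_{\varphi(v)}w_v$, block $u$ of the full gradient is
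$$O_{\varphi(u)}^\top\Big(\sum_vA_{uv}y_v-b_u\mathbf e\Big).\tag{9}$$

Treat the output as query $m+1$, and generate each $O_j$ with $j\ge1$ only as it is needed. Let $K_j$ be the subspace on which $O_j^\top$ has been determined, initially $\{0\}$. Given the past, $O_j$ is a uniformly random isometry from $(O_j^\top K_j)^\perp$ to $K_j^\perp$. To compute $O_jw_v$, we may therefore draw a fresh Gaussian vector $g$ and use its normalized projection onto $K_j^\perp$ as the new direction. Both $y_v$ and the enlarged $K_j$ then lie in the span of the old $K_j$ and $g$. Computing (9) adds the vector in parentheses to $K_{\varphi(u)}$; its image is generated with separate randomness.

Allocate one Gaussian vector to each block of each query, and let $\mathcal G$ be the span of these $|V|(m+1)=D/4$ independent vectors. We claim that, after $t$ answers, $K_j\subseteq\mathcal G$ for all $j>t$.

This is clear for $t=0$. Suppose it holds for $t$. Computing the $y_v$ of query $t+1$ preserves these inclusions and gives $y_v\in\mathcal G$ whenever $\varphi(v)>t$. If $\varphi(u)>t+1$, then $b_u=0$, and $u$ and all its neighbors have height greater than $t$. So the vector added in (9) lies in $\mathcal G$, which proves the claim.

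In particular, the output has $y_v\in\mathcal G$ whenever $\varphi(v)>m$. The squared norm of the projection of $\mathbf e$ onto $\mathcal G$ has mean $1/4$, so $\operatorname{dist}(\mathbf e,\mathcal G)^2\ge1/2$ with probability at least $1/2$. On this event, property 3 and $t_k\ge1$ give
$$h(\hat w)\ge\frac\lambda4\sum_{\varphi(v)>m}(x_v^*)^2\ge\frac\lambda8(8m+1)2^{-\ell/2}\overset{(7)}\ge\frac14\,2^{-3\ell/4}h(0)>2^{-\ell}h(0).\qquad∎$$

If the failure probability averaged over $(U_v)$ exceeds $1/8$, the algorithm fails to gain $\ell$ bits on some fixed problem.

**Proof of Theorem 3(i).** Let $s=\lfloor(L/8\tau)^2\rfloor\ge64$. Let $V_k$ consist of the words of length $16m$ over $\{0,1,\dots,s\}$ with exactly $4m+k$ nonzero letters. An edge changes a zero at some position $i$ into a letter $j\ne0$, and it has *color* $(i,j)$. A word *contains* that color if its letter at position $i$ is $j$. There are $n=16ms$ colors, and
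$$a_k=(12m-k)s\ge4ms,\qquad c_k=4m+k+1\ge4m.$$

Write $Q=\operatorname{diag}(Q)-\sum_cB_c$, where $B_c$ is supported on the edges of color $c$. These edges form a matching, so $\|B_c\|\le1/(4m\sqrt s)$. For a uniformly random color $c$, set
$$H=\lambda I+\tau\operatorname{diag}(Q)-\tau nB_c.$$
Then $\mathrm EH=A$ and $\|H\|\le\lambda+2\tau+4\tau\sqrt s\le L$. Also $|V|\le(s+1)^{16m}\le\kappa^{32m}$, so $d\le\kappa^{65m}\le r$.

We show that every sample of size $N\le n/12$ is blind. Let $\varphi(v)$ be the number of unsampled colors contained in $v$, minus $4m$. Properties 1 and 2 are immediate.

A uniform word of $V_k$ contains a given color with probability $(4m+k)/n\le12m/n$. It therefore contains at most $m$ sampled colors on average, and at least half of the words contain at most $2m$. For $k\ge4m$, these words have height at least $2m$, which gives property 3.

By Lemma 6, gaining $\ell$ bits requires $N>n/12=\Omega(mL^2/\tau^2)=\Omega(\kappa^2\ell^4/m^3)$. ∎

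**Proof of Theorem 3(ii).** We take $m=a\ell$, so $\tau/\lambda$ is a constant.

*General functions, $r\ge\kappa^{585a}$.* Apply part (i) with $\ell=\lfloor\log r/(65a\log\kappa)\rfloor\ge9$.

*General functions, $r<\kappa^{585a}$.* It suffices to prove $N=\Omega(\kappa^2)$. Take $\ell=9$ and let the graph be a single path. Then $d$ is a constant, and $2\tau d/L\le1$ for large $\kappa$.

Keep the objective $F$ and the linear term of (8), but change the random functions. Their Hessian is now $\lambda I+Z$, where $Z$ is symmetric, its entries on and above the diagonal are independent and equal to $\pm L/(2d)$, and $\mathrm EZ=\nabla^2F-\lambda I$. These functions are $L$-smooth, and each sign has mean at most $8\tau d/L\le1$ in absolute value.

The Kullback–Leibler divergence of the sample from one with fair signs is at most $Nd^2(8\tau d/L)^2=O(N/\kappa^2)$. If $N/\kappa^2$ is a small enough constant, Pinsker's inequality bounds their total variation distance by $1/4$. An algorithm can generate fair signs itself, and the empty sample is blind with $\varphi=k$ on $V_k$. By Lemma 6, the failure probability is at least $1/2-1/4>1/8$.

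*Convex functions.* Let $\ell=\lfloor\frac12\log_2(\kappa r)\rfloor$, and let the graph consist of $n=\lfloor2^{\ell/2}\rfloor$ disjoint paths. For large $\kappa$, we have $2\tau d/L=O(n^2\ell^3/\kappa)\le r$.

Put $\pi=8\tau/L\le1/8$. Independently on each path, let $H$ equal $\lambda I+(\tau/\pi)Q$ with probability $\pi$, and $\lambda I$ otherwise. Then $\mathrm EH=A$ and $0\preceq H\preceq LI$.

If $N\le\ln n/(2\pi)$, each path is absent from the whole sample with probability $(1-\pi)^N\ge1/n$. So some path is absent with probability at least $1/2$. In that case the sample is blind: let $\varphi$ be the layer index on that path and $0$ elsewhere. The failure probability is then at least $1/4$. Hence $N>\ln n/(2\pi)=\Omega(\kappa\log(\kappa r))$. ∎

## 5 Conclusion and Future Work

One sample of $O(\kappa^2\log(\kappa r/\delta))$ smooth functions is enough to reach any prescribed accuracy with $O(\log\frac1\epsilon)$ full gradients. The dimension matters only through the curvature of the objective in excess of $\lambda$. For regularized linear prediction with a smooth convex loss, $O(\kappa\log(\kappa/\delta))$ examples suffice in every dimension.

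Two questions remain open. For nonconvex random functions, our upper and lower bounds differ by a factor $\log\kappa$, and we do not know which is sharp. In addition, using an effective dimension smaller than $d$ requires full gradients at points outside $\mathcal W$. It would be useful to obtain the same bound from feasible queries alone.
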